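# A Cube-Root Step Size Law for the Mixed Implicit Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the step size of the Mixed Implicit Discretization (MID), a port-Hamiltonian method for consensus optimization, can be on an irregular network. Existing explicit guarantees either cover special graphs or require a step size proportional to the strong convexity constant $\mu$. We show that the largest step size that works on all graphs of maximum degree $\Delta\ge3$ is, up to absolute constants, $\max\{(\mu/\Delta^4)^{1/3},\,\mu/\Delta^2\}$. Convergence is proved without smoothness constants, using a storage function whose weights solve a Poisson equation on the graph. The matching divergent instances have scalar quadratic costs and exist for every step size, however small. We also bound the step sizes that work for all costs on a given graph. Every step size works on a cycle of $N$ agents, but deleting one edge creates a threshold of order $1/N$.

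## 1 Introduction

Many learning and estimation tasks require a network of devices to minimize a sum of private costs. The step size is difficult to choose in this setting, since its admissible range often depends on quantities that no single device knows. Below, we discuss methods that ease this choice, then tools that certify convergence, and finally the port-Hamiltonian method studied here.

Decentralized ADMM converges for every penalty parameter [2], and the method in [3] admits step sizes that do not depend on the network. More recent algorithms adapt the step size online, with backtracking [4, 5] or without it [6].

For a fixed algorithm, convergence can be treated as an absolute stability problem. Adding the integral of the nonlinearity to a quadratic storage function goes back to Lur'e and Postnikov [7], and related multiplier methods were applied to optimization in [8]. Linear Matrix Inequality (LMI) tests for distributed algorithms are given in [9, 10], with agent-dependent storage functions in [10]. Exact worst-case rates for gradient tracking are studied in [11].

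Aldana-López, Macchelli, Notarstefano, Aragüés and Sagüés [1] wrote a primal-dual flow as a port-Hamiltonian system and proposed MID to remove the restriction on its step size $\tau$. Besides LMI tests for individual instances, they give two explicit guarantees in terms of the degree and adjacency matrices. MID converges for every $\tau$ if $D^2\succeq A^2$, as on cycles and complete graphs. On other graphs, it converges if $\tau<\mu/\|D^2-A^2\|$ [1, Corollaries 2 and 3]. To our knowledge these guarantees, which are also the ones reported in [5], have not been improved. The experiments in [1] converge even at $\tau=1000$. This raises the question of how much step size is really lost when the agents have unequal degrees.

We answer it in two steps. First, we prove convergence for step sizes of order $\mu^{1/3}$ instead of $\mu$. We also give a bound that is independent of the costs, in terms of the solution of a Poisson equation driven by the degrees. Second, we construct divergent instances. They show that the first bound is optimal up to an absolute constant, and that the second has the optimal order on paths and grids.

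Section 2 states the problem. Sections 3 and 4 contain the convergence and divergence results, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

**Notation:** For a sequence $x[k]$, we write $x^+$ for the next value, $\bar x=(x^++x)/2$ and $\tilde x=x^+-x$. An $N\times N$ matrix acts on $(\mathbb R^m)^N$ through its Kronecker product with $I_m$. For $b\in\mathbb R^N$, the product $bx$ has components $b_ix_i$, and $\operatorname{osc}b=\max_ib_i-\min_ib_i$. A scalar added to a vector is added to each entry. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, the vector of ones is $\mathbf 1$, and $\dagger$ denotes the pseudoinverse.

## 2 Problem statement and preliminaries

### 2.1 Problem statement

Let $\mathcal G$ be a connected simple undirected graph on $N\ge2$ agents. It has neighbor sets $\mathcal N_i$, adjacency matrix $A$, degree vector $d$, degree matrix $D$ and Laplacian $L=D-A$. Throughout, $0\le\delta\le\Delta$ are integers such that
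$$\Delta-\delta\le d_i\le\Delta\quad\text{for all }i.\tag{1}$$
The agents seek the minimizer $\theta^*$ of $\sum_if_i$.

**Assumption 1.** Each $f_i:\mathbb R^m\to\mathbb R$ is differentiable and $\mu$-strongly convex, with $\mu>0$.

The MID iteration [1, Eq. (22)] is
$$\begin{aligned}
\frac{q_i^+-q_i}{\tau}&=-\sum_{j\in\mathcal N_i}(q_i^+-q_j+p_i^+-p_j)-\nabla f_i\Big(\frac{q_i^++q_i}{2}\Big),\\
\frac{p_i^+-p_i}{\tau}&=\sum_{j\in\mathcal N_i}(q_i^+-q_j).
\end{aligned}\tag{2}$$
Eliminating $p_i^+$ leaves the stationarity condition of a strongly convex function of $q_i^+$, so (2) is well posed.

We say that MID *converges* if $q_i[k]\to\theta^*$ for all agents and all initial conditions. It *diverges* if $\limsup_k\|q[k]\|^{1/k}>1$ for some initial condition. A step size is *safe for* $\mathcal G$ if MID converges on $\mathcal G$ for all $m$, all $\mu>0$ and all costs satisfying Assumption 1.

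### 2.2 The energy form of MID

Let $Q=(D+A)/2\succeq0$, and define
$$K=\tau L,\qquad W=\tfrac12I+\tau Q,\qquad\Lambda=W^2+\tfrac34I=I+\tau Q+\tau^2Q^2,$$
$$C=KW+WK=\tau L+\tau^2(D^2-A^2).$$
Since $\sum_i\nabla f_i(\theta^*)=0$, there is an equilibrium with $q_i^*=\theta^*$ and $(Lp^*)_i=-\nabla f_i(\theta^*)$. Set
$$x=q-q^*,\qquad r=p-p^*-\tau Qx,\qquad F_i(v)=\tau\big[f_i(\theta^*+v)-f_i(\theta^*)-\langle\nabla f_i(\theta^*),v\rangle\big].$$
The following is a rescaled form of [1, Lemma 3].

**Lemma 1.** *With $g_i=\nabla F_i(\bar x_i)$, iteration (2) is equivalent to*
$$\Lambda\tilde x=-C\bar x-K\bar r-g,\qquad\tilde r=K\bar x.\tag{3}$$
*Moreover, for any input sequence $g$, the energy $E(x,r)=\frac12\langle x,\Lambda x\rangle+\frac12\|r\|^2$ of a solution of (3) satisfies*
$$E^+-E=-\langle\bar x,C\bar x\rangle-\langle\bar x,g\rangle.\tag{4}$$

*Proof.* Write $p$ for $p-p^*$. Since $Dx^+-Ax=L\bar x+Q\tilde x$, iteration (2) reads
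$$\tilde x=-K\bar x-\tau Q\tilde x-K\bar p-\tau Q\tilde p-g,\qquad\tilde p=K\bar x+\tau Q\tilde x.$$
Substituting $p=r+\tau Qx$ gives (3). Identity (4) follows from $E^+-E=\langle\bar x,\Lambda\tilde x\rangle+\langle\bar r,\tilde r\rangle$. ∎

For quadratic costs, divergence is detected by the matrix polynomial
$$P(s)=K^2+sC+s^2\Lambda=(K+sW)^2+\tfrac34s^2I.$$

**Lemma 2.** *Let $f_i(\theta)=\frac12\theta^\top H_i\theta$ with $H_i\succ0$, and let $H=\operatorname{blockdiag}(H_i)$. If $P(s)+s\tau H$ is singular for some $s$ with $\operatorname{Re}s>0$, then MID diverges.*

*Proof.* The matrix is positive definite for real $s>0$, so $s\ne2$. Let $v$ be a nonzero null vector and $z=(2+s)/(2-s)$, so that $|z|>1$. The sequences $x[k]=z^kv$ and $r[k]=z^kKv/s$ satisfy $\tilde x=s\bar x$ and $\tilde r=s\bar r$, and hence solve (3). Their real or imaginary part is a divergent real trajectory. ∎

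## 3 Convergence on irregular graphs

The damping matrix $C$ in (4) satisfies $\mathbf 1^\top C\mathbf 1=0$, while its vector of row sums is
$$c:=C\mathbf 1=\tau^2Ld.$$
It is therefore indefinite whenever the degrees are unequal. The step size bound in [1] compensates for this using strong convexity alone. We show that most of the defect can be removed by changing the storage function. The relevant graph quantity is the following.

**Definition 1.** The *degree potential* of $\mathcal G$ is $\beta=L^\dagger d$. It is the zero-sum solution of $L\beta=d-d_{\rm av}$, where $d_{\rm av}$ is the average degree.

**Theorem 1.** *Let Assumption 1 and (1) hold. MID converges under each of the following conditions:*

- *(a) $\mu>\tau\Delta\delta$;*
- *(b) $\tau\Delta\le1$ and $\mu>1200\,\Delta(\tau\delta)^3$;*
- *(c) $\tau\Delta\le1$ and $200\,\tau\Delta\operatorname{osc}\beta\le1$.*

The proof is in Appendix B. Part (a) follows from the energy argument of [1]. Parts (b) and (c) use the storage function
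$$V=E(\bar x,\bar r)+aE(\tilde x,\tilde r)+\sum_ib_i\Big[F_i(\bar x_i)+\frac{c_i}2\|\bar x_i\|^2\Big]+\langle b\bar x,K\bar r\rangle,\tag{5}$$
which is of Lur'e–Postnikov type [7] with a separate weight for each agent.

**Remark 1.** The weights replace $2\tau d$ by $2\tau d-Kb$ in the dissipation. Taking $b=2\beta$ plus a constant makes this vector constant, as it is on a regular graph, and gives (c). However, the argument only admits weights of size $O(1/(\tau\Delta))$. For (b), we solve a screened Poisson equation that respects this limit. The remaining defect is cubic in $\tau\delta$.

## 4 Divergence and sharpness

### 4.1 A test for a given graph

The degree potential also detects divergence.

**Theorem 2.** *Suppose that some agent $o$ satisfies*
$$2\beta_o-\frac{\tau(1+2\tau d_{\rm av})}{1+\tau d_{\rm av}+\tau^2d_{\rm av}^2}\cdot\frac{d^\top\beta}{N}>\frac{\tau^{-1}+d_o-1}{d_o+1}.\tag{6}$$
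*Then there are strongly convex quadratic costs on $\mathbb R^2$ for which MID diverges on $\mathcal G$ with step size $\tau$.*

The proof is in Appendix C. Together with Theorem 1(c), it locates the first unsafe step size.

**Corollary 1.** *Suppose that $\max_i\beta_i\ge\Delta$. Every $\tau\le1/(200\Delta\operatorname{osc}\beta)$ is safe for $\mathcal G$, and no $\tau\in[1/\max_i\beta_i,\,1/\Delta]$ is safe for $\mathcal G$.*

### 4.2 The cube-root law

Theorem 2 gives no lower bound on the strong convexity of the divergent instance. The next result provides one, and uses scalar costs.

**Theorem 3.** *There is an absolute constant $\gamma_1>0$ with the following property. For all integers $\Delta\ge3$ and $1\le\delta\le\Delta$, and every $\tau>0$, there are a connected graph satisfying (1) and scalar costs $f_i(\theta)=H_i\theta^2/2$ with*
$$\min_iH_i\ge\gamma_1\frac{\Delta(\tau\delta)^3}{(1+\tau\Delta)^2}$$
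*for which MID diverges.*

The construction is in Appendix D. For $\tau\Delta\le1$, it shows that Theorem 1(b) is sharp in $\tau$, $\Delta$ and $\delta$ simultaneously. In particular, no positive step size is safe for all graphs whose degrees are two or three. Taking $\delta=\Delta$ gives our main conclusion.

**Corollary 2.** *Let $\Delta\ge3$, $\mu>0$ and*
$$\tau_0=\max\Big\{\Big(\frac{\mu}{\Delta^4}\Big)^{1/3},\ \frac{\mu}{\Delta^2}\Big\}.$$
*If $\tau\le\tau_0/11$, then MID converges on every connected graph of maximum degree at most $\Delta$, for all costs satisfying Assumption 1. If $\tau\ge\gamma_2\tau_0$, where $\gamma_2$ is an absolute constant, then it diverges on some such graph with $\mu$-strongly convex scalar quadratic costs.*

Both corollaries are proved in Appendix E.

**Remark 2.** The divergent instances have Lipschitz gradients, so they satisfy the cost assumptions of [1]. The thresholds above are uniform over the Lipschitz constant. We do not determine how they change when that constant is prescribed, nor the sharp dependence on $\delta$ when $\tau\Delta$ is large.

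## 5 Examples

**Example 1 (Cycles and paths).** On a cycle, every step size is safe, by [1, Corollary 2] or Theorem 1(a) with $\delta=0$. Deleting one edge gives a path. For $N\ge5$, direct substitution shows that its degree potential is
$$\beta_j=\frac{N^2-1}{12N}-\frac1N\Big(j-\frac{N+1}2\Big)^2,\qquad j=1,\dots,N.$$
Thus $\operatorname{osc}\beta<N/4$, and every $\tau\le1/(100N)$ is safe.

A central agent has $\beta_o\ge(N^2-4)/(12N)$, and $d^\top\beta=(N-1)(N-2)/(3N)$. The coefficient of $d^\top\beta/N$ in (6) is less than $2/d_{\rm av}=N/(N-1)$. Hence the left side of (6) exceeds $(N-2)/6$, while the right side is $(\tau^{-1}+1)/3$. Therefore no $\tau\ge2/(N-4)$ is safe.

**Example 2 (Grids).** On the $n\times n$ grid with $n\ge4$, the degree potential is the sum of the path potentials of the two coordinates. Thus $\operatorname{osc}\beta<n/2$, and every $\tau\le1/(400n)$ is safe. At a central agent, the left side of (6) exceeds $(n-2)/3$ and the right side is $(\tau^{-1}+3)/5$. Therefore no $\tau\ge3/(5n-19)$ is safe.

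**Example 3 (Weak regularization).** Let $\mu=10^{-6}$, and consider any graph with minimum degree two and maximum degree three. Since $D^2-A^2$ has a diagonal entry equal to $6$, the bound in [1, Corollary 3] requires $\tau<1.7\times10^{-7}$. Theorem 1(b) allows $\tau=6.5\times10^{-4}$, whatever the size of the graph.

## 6 Conclusions

Unequal degrees impose a real restriction on the step size of MID, but for small $\mu$ it is much milder than the known sufficient condition. Over graphs of bounded degree, the correct scale is $\mu^{1/3}$. On a fixed graph, there is also a safe range that does not depend on the costs. Its length is controlled by the degree potential, and on paths and grids it is inversely proportional to the diameter.

## Appendix A. Auxiliary results

The first lemma is the matrix form of Barta's inequality [12].

**Lemma 3.** *Let $Z$ be symmetric with nonpositive off-diagonal entries, and let $\phi$ have positive entries. Then*
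$$\langle u,Zu\rangle\ge\sum_i\frac{(Z\phi)_i}{\phi_i}\|u_i\|^2.$$

*Proof.* Apply $2\langle u_i,u_j\rangle\le\frac{\phi_j}{\phi_i}\|u_i\|^2+\frac{\phi_i}{\phi_j}\|u_j\|^2$ to each off-diagonal pair. ∎

**Lemma 4.** *Let $\Xi$ be holomorphic near the disc $|t|\le\rho$, with $|\Xi|\le B$ on the disc, and let $0<\nu\le\rho^2/(2B)$. Then $t^2+\nu\Xi(t)$ has exactly two zeros $t_1,t_2$ in the disc, counted with multiplicity, and*
$$|t_1+t_2+\nu\Xi'(0)|\le\nu^2B^2/\rho^3.$$

*Proof.* Rouché's theorem gives the number of zeros. The argument principle and integration by parts give
$$t_1+t_2=-\frac1{2\pi i}\oint_{|t|=\rho}\log\big(1+\nu\Xi(t)/t^2\big)\,dt.$$
Now use $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$. ∎

The last lemma separates the consensus mode from the other modes. Consider a finite index set with positive weights $w_j$ of sum $M$. Define the bilinear form $(x,y)_w=\sum_jw_jx_jy_j$ and the mean $\operatorname{av}(x)=(\mathbf 1,x)_w/M$.

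Let $\mathsf K$ and $\mathsf W$ be real operators that are self-adjoint for this form, with $\ker\mathsf K=\operatorname{span}\mathbf 1$. Let $\Pi x=x-\operatorname{av}(x)$. Let $S$ invert $\mathsf K$ on vectors of mean zero, with $S\mathbf 1=0$. Let $e$ be the indicator of an index $o$ with $w_o=1$. For $\alpha>0$ and $\nu\ge0$, put
$$T(t)=(\mathsf K+t\mathsf W)^2+(\alpha t^2+\nu t)I,\qquad\omega=\mathsf W\mathbf 1,\qquad v=S\omega,$$
$$U(t)=\big[I+t(\Pi\mathsf WS+S\mathsf W\Pi+\nu S^2)+t^2S(\mathsf W^2+\alpha I)S\big]^{-1},\qquad\xi(t)=\Pi\omega+tS\mathsf W\omega.$$
Wherever $U(t)$ exists, define
$$\varphi(t)=1-t(SU\xi)_o,\qquad g(t)=(Se,USe)_w,\qquad h(t)=\operatorname{av}(\omega^2)+\alpha-(\xi,U\xi)_w/M.$$

**Lemma 5.** *If $U(t)$ exists and $\nu t+t^2h(t)\ne0$, then $T(t)$ is invertible and*
$$(e,T(t)^{-1}e)_w=g(t)+\frac{\varphi(t)^2}{M(\nu t+t^2h(t))}.\tag{7}$$
*Moreover,*
$$\begin{aligned}
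\varphi(0)&=1,&\varphi'(0)&=-v_o,\\
g(0)&=(Se,Se)_w,&g'(0)&=-2(Se,\mathsf WS^2e)_w-\nu(S^2e,S^2e)_w,\\
h(0)&=\operatorname{av}(\omega)^2+\alpha,&h'(0)&=-2\operatorname{av}(\omega)\operatorname{av}(v\omega)+\nu\operatorname{av}(v^2).
\end{aligned}\tag{8}$$

*Proof.* Write vectors as $x_0\mathbf 1+Sx_1$ with $\operatorname{av}(x_1)=0$. In these coordinates, the form of $T$ has diagonal blocks $M[\nu t+t^2(\operatorname{av}(\omega^2)+\alpha)]$ and $U^{-1}$, and off-diagonal block $ST\mathbf 1=t\xi$. The functional $(e,\cdot)_w$ has components $1$ and $Se$. The Schur complement formula gives (7).

The values at zero and the derivatives of $\varphi$ and $g$ follow directly from the definitions. Finally,
$$Mh'(0)=-2(v,\mathsf W\omega)_w+2(v,\mathsf W\Pi\omega)_w+\nu(v,v)_w,$$
and $\mathsf W(\omega-\Pi\omega)=\operatorname{av}(\omega)\,\omega$. ∎

## Appendix B. Proof of Theorem 1

Put $\epsilon=\tau\Delta$ and $\kappa=\tau\delta$. The off-diagonal entries of $C$ are nonpositive, and its row sums satisfy $|c_i|\le\epsilon\kappa$. Lemma 3 with $\phi=\mathbf 1$ gives
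$$C\succeq-\epsilon\kappa I.\tag{9}$$

Write $y=\bar x$, $\rho=\bar r$, $u=\bar y$ and $w=\tilde y$, and let $g_i=\nabla F_i(y_i)$. System (3) is linear and time invariant in $(x,r,g)$. Hence $(\tilde x,\tilde r)$ solves it with input $\tilde g$, and $(y,\rho)$ solves it with input $\bar g$:
$$\Lambda w=-Cu-K\bar\rho-\bar g,\qquad\tilde\rho=Ku.\tag{10}$$
This is the classical correspondence between the midpoint and trapezoidal rules [13].

It suffices to prove that $y\to0$. In that case $g,u,w\to0$, and (10) gives $K\rho=K\bar\rho-K\tilde\rho/2\to0$. Then (3) gives $\tilde x\to0$, so $x=y-\tilde x/2\to0$.

**Lemma 6.** *Let $\epsilon\le1$, $\kappa\le1/30$ and $\eta=1/(100\epsilon)$. Suppose that $b\in[4\eta,5\eta]^N$ and that $\sigma=2\tau d-Kb$ lies in $[2\epsilon-2\kappa,2\epsilon]^N$. With $a=\frac14+\frac52\eta$, the function (5) is nonnegative and*
$$V^+-V\le-\big(\tau\mu-3\kappa\|K\sigma\|_\infty\big)Y,\qquad Y=\tfrac12\big(\|y\|^2+\|y^+\|^2\big).$$

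*Proof.* We have $\Lambda\succeq I$, $F_i\ge0$ and $|b_ic_i|\le\kappa/20$. Since $\|K\|\le2\epsilon$, we also have $|\langle by,K\rho\rangle|\le\|y\|\|\rho\|/10$. Thus $V\ge0$.

*Step 1: the increment of $V$.* Strong convexity gives
$$\langle u,\bar g\rangle+\tfrac14\langle w,\tilde g\rangle=\tfrac12\big(\langle y,g\rangle+\langle y^+,g^+\rangle\big)\ge\tau\mu Y.$$
Convexity gives $\langle w_i,\tilde g_i\rangle\ge0$ and $F_i(y_i^+)-F_i(y_i)\le\langle w_i,\bar g_i+\tilde g_i/2\rangle$. By these facts and (4), the increments of the four terms of (5) are at most, respectively,
$$\begin{gathered}
-\langle u,Cu\rangle-\tau\mu Y+\tfrac14\langle w,\tilde g\rangle,\qquad-a\langle w,Cw\rangle-a\langle w,\tilde g\rangle,\\
\langle bw,\bar g+cu\rangle+\tfrac52\eta\langle w,\tilde g\rangle,\qquad\langle bw,K\bar\rho\rangle+\langle bu,K^2u\rangle.
\end{gathered}$$
The terms in $\tilde g$ cancel. Substituting (10) gives $V^+-V\le-\tau\mu Y+X_1-X_2$, where
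$$X_1=\langle K(bu),Ku\rangle-\langle u,Cu\rangle,\qquad X_2=\langle bw,\Lambda w\rangle+a\langle w,Cw\rangle+\langle bw,Cu-cu\rangle.$$

*Step 2: bounds on $X_1$ and $X_2$.* Let $\mathcal D=\langle u,Ku\rangle$. For $z\in\mathbb R^N$, the product rule on the graph is
$$K(zu)=(Kz)u+R_zu,\qquad(R_zu)_i=\tau\sum_{j\in\mathcal N_i}z_j(u_i-u_j).$$
By Cauchy–Schwarz, $\|R_zu\|\le\|z\|_\infty\sqrt{2\epsilon\mathcal D}$. In particular, $\|Ku\|\le\sqrt{2\epsilon\mathcal D}$. Since $C=K-K^2+\tau(KD+DK)$,
$$X_1=\langle R_bu,Ku\rangle-\mathcal D+\|Ku\|^2-\langle\sigma u,Ku\rangle\le\big(2\epsilon-\tfrac9{10}\big)\mathcal D-\langle\sigma u,Ku\rangle.$$

The same expression for $C$ gives $Cu-cu=(I+\tau A)Ku+R_{\tau d}u$, so $\|Cu-cu\|\le3\sqrt{2\epsilon\mathcal D}$. Next, $0\preceq\Lambda-I\preceq2I$ and $|b_i-\frac92\eta|\le\eta/2$, so
$$\langle bw,\Lambda w\rangle\ge4\eta\|w\|^2+\big\langle(b-\tfrac92\eta)w,(\Lambda-I)w\big\rangle\ge3\eta\|w\|^2.$$
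Also, $a\epsilon\kappa=\eta\kappa(25\epsilon^2+\frac52\epsilon)\le\eta$. Using (9) and minimizing over $\|w\|$,
$$X_2\ge2\eta\|w\|^2-15\eta\|w\|\sqrt{2\epsilon\mathcal D}\ge-\tfrac9{16}\mathcal D.$$
Since $\frac9{10}-\frac9{16}>\frac13$, we obtain
$$V^+-V\le-\tau\mu Y-\langle\psi u,Ku\rangle,\qquad\psi=\tfrac13-2\epsilon+\sigma\in\big[\tfrac13-2\kappa,\tfrac13\big]^N.\tag{11}$$

*Step 3: the remaining defect.* The matrix $Z=\operatorname{diag}(\psi)K+K\operatorname{diag}(\psi)$ has nonpositive off-diagonal entries. The entries of $\phi=1-3\kappa-\psi$ exceed $1/2$. The entrywise inequality $K(\psi^2)\le2\psi K\psi$ gives
$$Z\phi=(1-3\kappa-\psi)K\psi-K(\psi^2)\ge(1-3\kappa-3\psi)K\psi\ge-3\kappa\|K\sigma\|_\infty\mathbf 1.$$
By Lemma 3,
$$\langle\psi u,Ku\rangle=\tfrac12\langle u,Zu\rangle\ge-3\kappa\|K\sigma\|_\infty\|u\|^2.$$
Since $\|u\|^2\le Y$, the claim follows from (11). ∎

*Proof of Theorem 1.* In each case we show that $\sum_k\|y[k]\|^2<\infty$.

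(a) Equations (4) and (9) give $E^+-E\le-(\tau\mu-\epsilon\kappa)\|y\|^2$, and $\tau\mu>\epsilon\kappa$.

(b) The hypothesis is $\tau\mu>1200\epsilon\kappa^3$. If $\kappa=0$ or $\kappa>1/30$, then (a) applies. Otherwise, set
$$\lambda=200\epsilon\kappa,\qquad\sigma=\lambda(\lambda I+K)^{-1}(2\tau d),\qquad b=5\eta+(\sigma-2\epsilon)/\lambda.$$
The matrix $\lambda(\lambda I+K)^{-1}$ has nonnegative entries and unit row sums. Hence $\sigma\in[2\epsilon-2\kappa,2\epsilon]^N$ and $b\in[4\eta,5\eta]^N$. Moreover,
$$Kb=K\sigma/\lambda=2\tau d-\sigma,\qquad\|K\sigma\|_\infty\le2\kappa\lambda=400\epsilon\kappa^2.$$
Lemma 6 applies, and $\tau\mu-3\kappa\|K\sigma\|_\infty>0$.

(c) We may take $\Delta=\max_id_i$ and $\delta=\operatorname{osc}d$. Then $\delta=\operatorname{osc}(L\beta)\le2\Delta\operatorname{osc}\beta$, so $\kappa\le1/100$. The vector $b=4\eta+2(\beta-\min_i\beta_i)$ lies in $[4\eta,5\eta]^N$ and gives $\sigma=2\tau d_{\rm av}\mathbf 1$. Lemma 6 applies with $K\sigma=0$. ∎

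## Appendix C. Proof of Theorem 2

Apply Lemma 5 with unit weights, $\mathsf K=K$, $\mathsf W=W$, $\alpha=3/4$ and $\nu=0$. Then $T=P$, $\omega=\frac12+\tau d$ and $v=\beta$. The function
$$\Xi(s)=s^2P_{oo}(s)\,\big(P(s)^{-1}\big)_{oo}=P_{oo}(s)\Big[\frac{\varphi(s)^2}{Nh(s)}+s^2g(s)\Big]$$
extends holomorphically to zero, with $\Xi(0)>0$. We have $P_{oo}(0)=\tau^2d_o(d_o+1)$ and $P_{oo}'(0)=\tau d_o+\tau^2d_o(d_o-1)$. By (8), the quotient $\Xi'(0)/\Xi(0)$ is the right side of (6) minus its left side. Thus $\Xi'(0)<0$.

By Lemma 4, for small $\zeta>0$ the function $s^2+\zeta^2\Xi(s)$ has a zero $s_0$ near the origin with $\operatorname{Re}s_0>0$. Fix such a $\zeta$. By the matrix determinant lemma,
$$P_\zeta(s)=P(s)+\zeta^2P_{oo}(s)ee^\top$$
is singular at $s_0$. Its determinant is not identically zero, since $P_\zeta(s)\succ0$ for real $s>0$.

We now realize $P_\zeta$ as a limit of quadratic problems. Let $a_i=(1,0)^\top$ for $i\ne o$, and let $a_o=(1,\zeta)^\top$. Then $P_{ij}\,a_i^\top a_j=(P_\zeta)_{ij}$. Choose unit vectors $n_i\perp a_i$ and set
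$$H_i=R^{-1}I_2+R\,n_in_i^\top.$$
Express the bilinear form of $P(s)\otimes I_2+s\tau H$ in the basis $a_1,\dots,a_N,n_1,\dots,n_N$, with each vector placed at its own agent. Divide the last $N$ rows by $s\tau R$.

As $R\to\infty$, the resulting matrix tends to a block triangular matrix with diagonal blocks $P_\zeta(s)$ and $I$, locally uniformly on $\operatorname{Re}s>0$. By Hurwitz's theorem, its determinant has a zero in that half-plane for large $R$. Lemma 2 completes the proof. ∎

## Appendix D. Proof of Theorem 3

Let $a=\lfloor\Delta/3\rfloor\ge\Delta/5$. Replacing $\delta$ by $\min\{\delta,a\}\ge\delta/5$ only changes $\gamma_1$, so we assume $\delta\le a$. Put
$$\lambda=\tfrac12+\tau\Delta,\qquad\vartheta=\tau\delta/\lambda\le\tfrac13.$$
Let $\Gamma\ge1024$ be an absolute constant, to be fixed at the end. All constants in $O(\cdot)$ are absolute and independent of $\Gamma$.

Let $\ell$ be the least power of two with $\vartheta\ell^2\ge\Gamma$. Set $n=5\log_2\ell\le\ell$ and $J=n+2\ell\le3\ell$. For $0\le j\le J$, let $w_j=2^{\min\{j,n\}}$. Their sum $M$ satisfies $2\ell^6\le M\le4\ell^6$. Put $\nu=1/M$, and let $\chi$ be the indicator of $\{j>n+\ell\}$.

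### D.1 The graph and the costs

The graph widens like a binary tree for $n$ layers and then has constant width for $2\ell$ layers. Its degree drops by $\delta$ in the last $\ell$ layers.

Take layers $V_j=\mathbb Z/(2\Delta w_j)\mathbb Z$. For $j\ge1$, join $x\in V_j$ to the residues of $x+1,\dots,x+a$ in $V_{j-1}$. Each vertex of $V_{j-1}$ then has $aw_j/w_{j-1}$ neighbors in $V_j$. So far, all degrees are at most $3a\le\Delta$, and those in layers $j\ge n$ are at most $2a\le\Delta-\delta$.

Add a regular graph inside each $V_j$ to make its degrees equal to $\Delta-\delta\chi_j$. This is possible because $|V_j|$ is even and exceeds $\Delta$. Let $\mathcal G$ be a connected component of the result. It meets every layer and has the same neighbor counts.

Assign curvature $H_i=a\lambda(\nu+M)$ in layer zero and $H_i=a\lambda\nu$ elsewhere. Since $\ell^2\le4\Gamma/\vartheta$,
$$\min_iH_i\ge\frac{\Delta\lambda\vartheta^3}{20(4\Gamma)^3}\ge\frac1{20(4\Gamma)^3}\cdot\frac{\Delta(\tau\delta)^3}{(1+\tau\Delta)^2}.$$
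It remains to prove divergence.

Vectors that are constant on layers form an invariant subspace. On it, $L=a\mathsf K$ and $W=\lambda\mathsf W$, where
$$(\mathsf Kx)_j=(x_j-x_{j-1})+\frac{w_{j+1}}{w_j}(x_j-x_{j+1}),\qquad\mathsf W=I-\vartheta\operatorname{diag}(\chi)-\frac{\tau a}{2\lambda}\mathsf K.$$
Terms involving nonexistent layers are omitted. Both operators are self-adjoint for $(\cdot,\cdot)_w$. We have $\|\mathsf K\|_\infty\le6$. We also have $\|\mathsf W\|_\infty\le1$, since $\mathsf W$ is entrywise nonnegative with row sums $\omega=1-\vartheta\chi$.

Use the notation of Lemma 5 with $o=0$ and $\alpha=3/(4\lambda^2)\le3$. For $s=\tau at/\lambda$, the restriction of $P(s)+s\tau H$ to this subspace is
$$(\tau a)^2\big[T(t)+Mt\,e\,(e,\cdot)_w\big].\tag{12}$$

### D.2 Estimates for the Poisson equation

Summing $\mathsf KSx=\Pi x$ over the first $j$ layers gives
$$(Sx)_{j-1}-(Sx)_j=\frac1{w_j}\sum_{i<j}w_i(\Pi x)_i.\tag{13}$$
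Since $\sum_{i<j}w_i\le3\ell w_j$ and $Sx$ has mean zero, $\|S\|_\infty\le18\ell^2$. By self-adjointness, the bounds on $S$, $\mathsf K$ and $\mathsf W$ also hold in the weighted Euclidean norm.

*Estimates for $g$.* Let $y=Se$ and $z=S^2e$. By (13), $0\le y_{j-1}-y_j\le1/w_j$, so $|y_j-y_J|\le2^{-j}+2\ell^{-4}$. Since $y$ has mean zero, $|y_J|\le\operatorname{av}|y-y_J|$. Using $w_j2^{-j}\le1$, we get
$$|y_j|=O(2^{-j}+\ell^{-4}).$$
Applying (13) to $y$ gives $|z_{j-1}-z_j|=O(j2^{-j}+\ell^{-3})$. Summing and using the zero mean in the same way,
$$|z_j|=O\big((j+1)2^{-j}+\ell^{-2}\big).$$
Because $M\le4\ell^6$, these bounds imply $(y,y)_w=O(1)$ and $(|y|,|z|)_w=O(1)$. Hence
$$(y,\mathsf Wz)_w=(y,\omega z)_w-\frac{\tau a}{2\lambda}(y,y)_w=O(1),\qquad\nu(z,z)_w=O(\nu\ell^4)=O(1).$$
Also, $36(y,y)_w\ge(\Pi e,\Pi e)_w=1-\nu$. By (8),
$$\tfrac1{72}\le g(0)=O(1),\qquad g'(0)=O(1).\tag{14}$$

*Estimates for $\varphi$ and $h$.* We have $\Pi\omega=\vartheta(\operatorname{av}\chi-\chi)$, with $\operatorname{av}\chi=\ell^6/M\ge1/4$. The weighted partial sums of $\Pi\omega$ first increase and then decrease to zero. By (13), $v=S\omega$ is therefore nonincreasing. Moreover, $v_{j-1}-v_j\ge\vartheta(j-n)/4$ for $n<j\le n+\ell$. Thus
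$$v_0=\operatorname{av}(v_0-v)\ge\tfrac14(v_0-v_{n+\ell})\ge\frac{\vartheta\ell^2}{32}\ge\frac\Gamma{32}.\tag{15}$$
Since $v$ has mean zero, $\operatorname{av}(v\omega)=\vartheta\operatorname{av}(v(1-\chi))\le\vartheta v_0$. Using $\operatorname{av}(\omega)\ge2/3$ in (8),
$$\tfrac49\le h(0)\le4,\qquad\frac{h'(0)}{h(0)}\ge-\frac{2\vartheta v_0}{\operatorname{av}(\omega)}\ge-v_0.\tag{16}$$

### D.3 An unstable root

Let $|t|\le\rho:=\gamma_0\ell^{-2}$, where $\gamma_0$ is small. A Neumann series gives $\|U(t)-I\|=O(\gamma_0)$ in both the maximum norm and the weighted Euclidean norm. Also, $\|\Pi\omega\|_\infty\le1$ and $\|\xi(t)-\Pi\omega\|_\infty=O(\gamma_0)$. It follows that
$$\varphi(t)=1+O(\gamma_0),\qquad g(t)=g(0)(1+O(\gamma_0)),\qquad h(t)=h(0)+O(\gamma_0).$$
Fix an absolute $\gamma_0$ so small that the moduli of these three functions are bounded above and below by positive absolute constants. Then
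$$\Xi(t)=\frac{\varphi(t)^2+t\,(g(t)+h(t))+\nu}{g(t)h(t)}$$
is holomorphic and $O(1)$ on the disc. By (8), (14)–(16) and $\nu\le1/2$,
$$\begin{aligned}
-g(0)h(0)\,\Xi'(0)&=2v_0-g(0)-h(0)+(1+\nu)\Big(\frac{g'(0)}{g(0)}+\frac{h'(0)}{h(0)}\Big)\\
&\ge\frac{v_0}2-O(1)\ge\frac\Gamma{64}-O(1).
\end{aligned}$$

Since $\nu/\rho^2=O(\ell^{-2})$, Lemma 4 applies when $\Gamma$ is large. Since $\nu/\rho^3=O(1)$, the two zeros of $t^2+\nu\Xi(t)$ have sum $\nu(-\Xi'(0)+O(1))$. Fix $\Gamma$ so large that this sum has positive real part. Then one of the zeros, $t$, has $\operatorname{Re}t>0$, and it satisfies
$$(\nu+tg(t))(\nu+th(t))+\nu\varphi(t)^2=0.$$
As $\varphi(t)\ne0$, we have $\nu+th(t)\ne0$. Formula (7) now gives $1+Mt\,(e,T(t)^{-1}e)_w=0$. Thus $T(t)^{-1}e$ is a null vector of (12), and Lemma 2 shows that MID diverges. ∎

## Appendix E. Proof of the corollaries

### E.1 Proof of Corollary 1

Since $\operatorname{osc}\beta\ge\max_i\beta_i\ge1$, the first claim follows from Theorem 1(c).

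For the second, let $o$ maximize $\beta$. We have $d^\top\beta/N\le d_{\rm av}\beta_o$, and $x(1+2x)\le1+x+x^2$ for $x=\tau d_{\rm av}\le1$. Hence the left side of (6) is at least $\beta_o\ge1/\tau$. The right side is less than $1/\tau$, because $d_o-1<1/\tau$ and $d_o+1\ge2$. Theorem 2 applies. ∎

### E.2 Proof of Corollary 2

Take $\delta=\Delta$, and first let $\tau\le\tau_0/11$. If $\mu\ge\Delta$, then $\tau_0=\mu/\Delta^2$ and Theorem 1(a) applies. If $\mu<\Delta$, then $\tau\Delta<1$ and $1200\Delta^4\tau^3\le\frac{1200}{1331}\mu<\mu$, so Theorem 1(b) applies.

Conversely, the instance in Theorem 3 has $\min_iH_i\ge\frac{\gamma_1}4\min\{\Delta^4\tau^3,\Delta^2\tau\}$. This is at least $\mu$ whenever $\tau\ge\gamma_2\tau_0$, with $\gamma_2=\max\{1,4/\gamma_1\}$. ∎
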